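# A Short Convergence Proof for the High-Dimensional Variance-Reduced Stochastic Gradient EM Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the main theorem of Zhu, Wang, Zhai and Gu (2017): variance-reduced stochastic gradient EM with hard thresholding converges linearly up to a statistical error. The proof consists of one elementary inequality for thresholding and one telescoping sum. It covers the whole published range of parameters and gives the published constants. It also bounds the second moment of the error and does not need resampling. The published statement leaves implicit that the iterates stay in the region where its conditions are assumed. We make this explicit and show by an example that it cannot be omitted.

## 1. Introduction

The expectation-maximization (EM) algorithm (Dempster et al., 1977) is a standard way to fit latent variable models. Balakrishnan et al. (2014) gave finite sample guarantees for it, and Wang et al. (2014) extended them to sparse high-dimensional models by truncating each iterate. To avoid computing a full gradient at every step, Zhu et al. (2017) combined truncation with variance reduction. Their Theorem 4.4 bounds the error of the resulting algorithm by a geometrically decaying term plus a statistical term.

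The obstacle to a short proof is the interaction of truncation with noise. Hard thresholding can increase the distance to the true parameter, and the gradient at the true parameter is small only in the $\ell_\infty$-norm. The usual remedy restricts the gradients to a union of three supports, one of which depends on the mini-batch being averaged over.

In this paper we avoid that restriction. We keep the gradient at the true parameter inside an inner product with the *new* error vector. That vector is sparse, so Hölder's inequality applies directly. Our contributions are as follows.

- We prove the theorem from first principles in about one page. The proof uses no restricted gradients, no function values and no weighted sums, and it cites no external result.
- The same argument bounds the second moment of the error, and allows the factor $2\eta+L/\mu^2$ in the published constants to be replaced by $1/\mu$.
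- Separately from the proof, we show that the printed inequality can fail if the iterates leave the region where the conditions hold, and we bound the probability that they do.

Section 2 reviews earlier work and Section 3 recalls the algorithm. Section 4 contains the theorem and its complete proof. Section 5 examines the role of the region, and Section 6 concludes.

**Notation:** We write $\|\cdot\|$ for the Euclidean norm and $[n]=\{1,\dots,n\}$. A vector is $s$-sparse if it has at most $s$ nonzero entries. For $S\subseteq[d]$, the vector $\mathbf v_S$ agrees with $\mathbf v$ on $S$ and is zero elsewhere. Hard thresholding is $\mathcal H_s(\mathbf v)=\mathbf v_S$, where $S$ indexes $s$ entries of largest magnitude, with ties broken by any rule.

## 2. Related Work

Variance reduction with hard thresholding was analyzed by Li et al. (2016) and Shen & Li (2016). That route bounds how much thresholding can expand a distance, bounds the stochastic gradient on a union of supports, and then sums a recursion with geometric weights. It remains in use (Yuan et al., 2026). Later analyses of variance-reduced EM (Chen et al., 2018; Karimi et al., 2019) concern algorithms without truncation.

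Zhu et al. (2017) defer their proof to a longer version, which we have not been able to consult, and we know of no other proof of their theorem. Their constants $\alpha$ and $\widetilde s=2s+s^*$ have the form produced by the route just described, so our comparisons are with that route.

The work closest to our method is Liu & Barber (2020). Their relative concavity bound states that
$$\langle \mathbf y-\mathcal H_s(\mathbf z),\,\mathbf z-\mathcal H_s(\mathbf z)\rangle\le\tfrac12\sqrt{s^*/s}\,\|\mathbf y-\mathcal H_s(\mathbf z)\|^2$$
for every $\mathbf z$ and every $s^*$-sparse $\mathbf y$, where $s^*\le s$. De Vazelhes et al. (2025) used it to simplify objective-value guarantees for hard thresholding with full gradients or growing mini-batches. Our Lemma 4.7 is a rearrangement of this inequality with a slightly weaker constant. We prove it in full, but the inequality is due to Liu and Barber.

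Three further ingredients are borrowed. The second-moment estimate and the averaging over a random stopping index follow Johnson & Zhang (2013). Working with distances, without concavity of the individual summands, is as in Palaniappan & Bach (2016). Treating the second argument of the $Q$-function as a perturbation is the viewpoint of Balakrishnan et al. (2014). What we add is the way these pieces are combined, which makes the three supports unnecessary and recovers the published constants.

## 3. Methodology

We recall the setting and the algorithm of Zhu et al. (2017).

### 3.1. Background

Let $f_{\boldsymbol\beta}(\mathbf y,\mathbf z)$ be the joint density of an observed variable and a latent variable, and let $p_{\boldsymbol\beta}(\mathbf z|\mathbf y)$ be the conditional density. The true parameter $\boldsymbol\beta^*\in\mathbb R^d$ is nonzero and $s^*$-sparse. For mini-batches $\mathcal D_1,\dots,\mathcal D_n$ of size $b$, put
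$$q_i(\boldsymbol\beta;\boldsymbol\beta')=\frac1b\sum_{j\in\mathcal D_i}\int p_{\boldsymbol\beta'}(\mathbf z|\mathbf y_j)\log f_{\boldsymbol\beta}(\mathbf y_j,\mathbf z)\,\mathrm d\mathbf z,\qquad Q_n=\frac1n\sum_{i=1}^nq_i .$$
The gradient in the first argument is written $\nabla_1$.

### 3.2. The Algorithm

The parameters are a step size $\eta>0$, an inner loop length $T$, and a sparsity level $s$ with $s^*<s\le d$.

**Algorithm 1** (VRSGEM). Set $\widetilde{\boldsymbol\beta}^{(0)}=\mathcal H_s(\boldsymbol\beta^{\rm init})$. For $l=0,\dots,m-1$:

1. Set $\widetilde{\boldsymbol\beta}=\boldsymbol\beta^{(0)}=\widetilde{\boldsymbol\beta}^{(l)}$, and draw $j_l$ uniformly from $\{0,\dots,T-1\}$.
2. For $t=0,\dots,j_l$, draw $i$ uniformly from $[n]$ and set
$$\mathbf v^{(t)}=\nabla_1q_i(\boldsymbol\beta^{(t)};\widetilde{\boldsymbol\beta})-\nabla_1q_i(\widetilde{\boldsymbol\beta};\widetilde{\boldsymbol\beta})+\nabla_1Q_n(\widetilde{\boldsymbol\beta};\widetilde{\boldsymbol\beta}),\qquad \boldsymbol\beta^{(t+1)}=\mathcal H_s(\boldsymbol\beta^{(t)}+\eta\mathbf v^{(t)}).$$
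3. Set $\widetilde{\boldsymbol\beta}^{(l+1)}=\boldsymbol\beta^{(j_l+1)}$.

In the *resampling version*, each outer iteration builds $q_i$ and $Q_n$ from its own part of the data. We treat both versions at once by allowing these functions to depend on $l$. The data are held fixed, and expectations refer to the independent draws made by the algorithm.

## 4. Main Theoretical Results

Fix $p\in(0,1)$, and let $\mathcal B$ be the closed ball of radius $R=p\|\boldsymbol\beta^*\|$ around $\boldsymbol\beta^*$. The three conditions of Zhu et al. (2017) are required for all $\boldsymbol\beta,\boldsymbol\beta_1,\boldsymbol\beta_2\in\mathcal B$.

**Condition 4.1** (Smoothness). For every $i\in[n]$,
$$\|\nabla_1q_i(\boldsymbol\beta_1;\boldsymbol\beta)-\nabla_1q_i(\boldsymbol\beta_2;\boldsymbol\beta)\|\le L\|\boldsymbol\beta_1-\boldsymbol\beta_2\|.$$

**Condition 4.2** (Concavity).
$$\langle\nabla_1Q_n(\boldsymbol\beta_1;\boldsymbol\beta)-\nabla_1Q_n(\boldsymbol\beta_2;\boldsymbol\beta),\,\boldsymbol\beta_1-\boldsymbol\beta_2\rangle\le-\mu\|\boldsymbol\beta_1-\boldsymbol\beta_2\|^2.$$

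**Condition 4.3** (First-order stability).
$$\|\nabla_1Q_n(\boldsymbol\beta^*;\boldsymbol\beta)-\nabla_1Q_n(\boldsymbol\beta^*;\boldsymbol\beta^*)\|\le\gamma\|\boldsymbol\beta-\boldsymbol\beta^*\|.$$

Here $\mu>0$, and the first two conditions force $\mu\le L$. We write
$$\varepsilon=\|\nabla_1Q_n(\boldsymbol\beta^*;\boldsymbol\beta^*)\|_\infty .$$
Under resampling, the conditions are imposed on each part of the data, and $\varepsilon$ is the largest value over the parts.

### 4.1. Theory for the Generic Model

Let $\mathcal E_r$ be the event that, during the first $r$ outer iterations, every inner step starts from a point of $\mathcal B$.

**Theorem 4.4.** Assume Conditions 4.1–4.3, $\boldsymbol\beta^{\rm init}\in\mathcal B$ and $\eta\le\mu/(8L^2)$. Let $\alpha=1+\sqrt{s^*}/\sqrt{s-s^*}$ and $\widetilde s=2s+s^*$, and suppose that
$$\tau=\alpha(1-\eta\mu+2\eta^2L^2)<1,\qquad \rho=\frac1{T(1-\tau)}+\frac{2\alpha\eta\,[\eta L^2+(2\eta+L/\mu^2)\gamma^2]}{1-\tau}<1 .$$
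Put
$$\delta=\sqrt{\frac{2\widetilde s\alpha\eta(2\eta+L/\mu^2)}{(1-\tau)(1-\rho)}}\;\varepsilon .$$
Then, with or without resampling, for every $r\ge1$,
$$\mathbb E\big[\|\widetilde{\boldsymbol\beta}^{(r)}-\boldsymbol\beta^*\|^2\,\mathbf 1_{\mathcal E_r}\big]\le\rho^r\|\boldsymbol\beta^{\rm init}-\boldsymbol\beta^*\|^2+\delta^2. \tag{4.1}$$
In particular, if the iterates stay in $\mathcal B$, then
$$\mathbb E\|\widetilde{\boldsymbol\beta}^{(r)}-\boldsymbol\beta^*\|\le\rho^{r/2}\|\boldsymbol\beta^{\rm init}-\boldsymbol\beta^*\|+\delta. \tag{4.2}$$

**Remark 4.5.** Inequality (4.2) is the conclusion of Theorem 4.4 of Zhu et al. (2017), with identical constants. We have spelled out three points that their statement leaves implicit.

- The conditions must hold where the algorithm evaluates gradients. Without this, (4.2) is false even when $\gamma=\varepsilon=0$ (Example 5.1). Inequality (4.1) needs no such assumption.
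- We need $\tau<1$ for the published expression to make sense. If $\tau>1$, the quantity under its square root is negative.
- At least one outer iteration is run. For $r=0$ the bound is trivial when $\boldsymbol\beta^{\rm init}$ is $s$-sparse, but otherwise the initial truncation may increase the error.

**Remark 4.6.** The proof uses the factor $2\eta+L/\mu^2$ only as an upper bound for $1/\mu$. It may therefore be replaced by $1/\mu$ in both $\rho$ and $\delta$, which reduces $\delta$ by a factor of at least $\sqrt{L/\mu}$. The shape of $\mathcal B$ is not used either. Thus (4.2) holds whenever the conditions hold on any set containing the ball and the iterates.

### 4.2. Proof of Theorem 4.4

Write $a=\alpha-1=\sqrt{s^*/(s-s^*)}$.

**Lemma 4.7.** For any $\mathbf w,\mathbf g\in\mathbb R^d$, the vector $\boldsymbol\Delta=\mathcal H_s(\boldsymbol\beta^*+\mathbf w+\mathbf g)-\boldsymbol\beta^*$ satisfies
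$$(1-a)\|\boldsymbol\Delta\|^2\le\|\mathbf w\|^2+2\langle\boldsymbol\Delta,\mathbf g\rangle .$$

*Proof.* Let $\mathbf z=\boldsymbol\beta^*+\mathbf w+\mathbf g$, let $S$ be the set of $s$ retained indices, and let $\lambda=\min_{j\in S}|z_j|$. At least $s-s^*$ indices of $S$ have $\beta_j^*=0$, so $\|\boldsymbol\Delta_S\|\ge\lambda\sqrt{s-s^*}$. Outside $S$ we have $|z_j|\le\lambda$, and $\boldsymbol\Delta_{S^c}=-\boldsymbol\beta^*_{S^c}$ is $s^*$-sparse. Hence
$$\langle\boldsymbol\Delta,\boldsymbol\Delta-\mathbf w-\mathbf g\rangle=-\langle\boldsymbol\Delta_{S^c},\mathbf z_{S^c}\rangle\le\lambda\sqrt{s^*}\,\|\boldsymbol\Delta_{S^c}\|\le a\|\boldsymbol\Delta_S\|\|\boldsymbol\Delta_{S^c}\|\le\frac a2\|\boldsymbol\Delta\|^2 .$$
Multiply by $2$ and use $2\langle\boldsymbol\Delta,\mathbf w\rangle\le\|\boldsymbol\Delta\|^2+\|\mathbf w\|^2$. □

*Proof of Theorem 4.4.* We account for the indicator by a convention: once an inner step starts outside $\mathcal B$, its output and all later iterates are reset to $\boldsymbol\beta^*$. The left side of (4.1) is then $\Psi_r$, where $\Psi_l=\mathbb E\|\widetilde{\boldsymbol\beta}^{(l)}-\boldsymbol\beta^*\|^2$. Note that $\eta\mu\le1/8$, and put
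$$c=1-2\eta\mu+2\eta^2L^2\ge\tfrac34,\qquad\theta=\tfrac76\eta\mu-2\eta^2L^2-a .$$

**Step 1: one inner step.** Fix an outer iteration and write $\boldsymbol\Delta_t=\boldsymbol\beta^{(t)}-\boldsymbol\beta^*$. Consider a step that is not reset, so that $\boldsymbol\beta^{(t)},\widetilde{\boldsymbol\beta}\in\mathcal B$, and let $\mathbb E_i$ average over its draw of $i$. With $\mathbf h_i(\boldsymbol\beta)=\nabla_1q_i(\boldsymbol\beta;\widetilde{\boldsymbol\beta})-\nabla_1q_i(\boldsymbol\beta^*;\widetilde{\boldsymbol\beta})$, we have $\mathbf v^{(t)}=\mathbf u+\mathbf g$, where
$$\mathbf u=\mathbf h_i(\boldsymbol\beta^{(t)})-\big[\mathbf h_i(\widetilde{\boldsymbol\beta})-\mathbb E_i\mathbf h_i(\widetilde{\boldsymbol\beta})\big],\qquad\mathbf g=\nabla_1Q_n(\boldsymbol\beta^*;\widetilde{\boldsymbol\beta}).$$
The bracket has mean zero, so Condition 4.2 gives $\langle\boldsymbol\Delta_t,\mathbb E_i\mathbf u\rangle\le-\mu\|\boldsymbol\Delta_t\|^2$. A variance is at most a second moment, so Condition 4.1 gives $\mathbb E_i\|\mathbf u\|^2\le2L^2\|\boldsymbol\Delta_t\|^2+2L^2\|\boldsymbol\Delta_0\|^2$. Therefore
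$$\mathbb E_i\|\boldsymbol\Delta_t+\eta\mathbf u\|^2\le c\|\boldsymbol\Delta_t\|^2+2\eta^2L^2\|\boldsymbol\Delta_0\|^2. \tag{4.3}$$
For every $i$, the vector $\boldsymbol\Delta_{t+1}$ has at most $s+s^*\le2\widetilde s/3$ nonzero entries. Condition 4.3, Hölder's inequality and the AM–GM inequality give
$$2\langle\boldsymbol\Delta_{t+1},\mathbf g\rangle\le2\|\boldsymbol\Delta_{t+1}\|\Big(\gamma\|\boldsymbol\Delta_0\|+\sqrt{2\widetilde s/3}\,\varepsilon\Big)\le\Big(\frac\mu2+\frac\mu3\Big)\|\boldsymbol\Delta_{t+1}\|^2+\frac2\mu\big(\gamma^2\|\boldsymbol\Delta_0\|^2+\widetilde s\varepsilon^2\big). \tag{4.4}$$
Apply Lemma 4.7 to the pair $(\boldsymbol\Delta_t+\eta\mathbf u,\ \eta\mathbf g)$ and insert (4.3) and (4.4). Since $1-a-\frac56\eta\mu=c+\theta$, we obtain
$$(c+\theta)\,\mathbb E_i\|\boldsymbol\Delta_{t+1}\|^2\le c\|\boldsymbol\Delta_t\|^2+M,\qquad M=2\eta\Big(\eta L^2+\frac{\gamma^2}\mu\Big)\|\boldsymbol\Delta_0\|^2+\frac{2\eta\widetilde s\varepsilon^2}\mu. \tag{4.5}$$
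This also holds at a reset step, where the left side is zero.

**Step 2: one outer iteration.** Condition on the preceding outer iterations. Since $j_l$ is uniform and independent of the draws of $i$, the mean squared error of the output is $\frac1T\sum_{t=0}^{T-1}\mathbb E\|\boldsymbol\Delta_{t+1}\|^2$. Take expectations in (4.5) and average over $t$. The terms with coefficient $c$ telescope, leaving
$$\theta\,\mathbb E\|\widetilde{\boldsymbol\beta}^{(l+1)}-\boldsymbol\beta^*\|^2\le\frac cT\|\boldsymbol\Delta_0\|^2+M\le\frac{1-\tau}\alpha\big[\rho\|\boldsymbol\Delta_0\|^2+(1-\rho)\delta^2\big]. \tag{4.6}$$
The second inequality follows from the definitions of $\rho$ and $\delta$, because $c\le\tau/\alpha<1/\alpha$ and $1/\mu\le2\eta+L/\mu^2$.

**Step 3: conclusion.** From $\frac78\alpha\le\tau<1$ we get $a<\frac17$. Hence $\frac67\le1-a\le\frac1\alpha$, and a term-by-term comparison gives
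$$(1-a)\theta\ge\eta\mu-2\eta^2L^2-\frac a\alpha=\frac{1-\tau}\alpha>0. \tag{4.7}$$
Dividing (4.6) by $\theta$ and taking expectations yields
$$\Psi_{l+1}\le(1-a)\rho\,\Psi_l+(1-\rho)\delta^2 .$$
Lemma 4.7 with $\mathbf g=\mathbf 0$ gives $(1-a)\Psi_0\le\|\boldsymbol\beta^{\rm init}-\boldsymbol\beta^*\|^2$. Induction on $r\ge1$ now proves (4.1). Jensen's inequality and $\sqrt{x+y}\le\sqrt x+\sqrt y$ then give (4.2). □

**Remark 4.8.** One cannot shorten the argument by asserting that $\mathcal H_s$ expands the squared error by at most $\alpha$. For $d\ge s+s^*$ and $x=s^*/s$, the best such factor is $1+(x+\sqrt{x^2+4x})/2$ (Shen & Li, 2016, Theorem 1). This exceeds $1+\sqrt x+x/2$, which is at least $\alpha$ when $x\le1/4$, and hence throughout the range of the theorem. In our proof, (4.7) pays both for this gap and for the initial truncation.

## 5. The Role of the Neighborhood

Nothing in this section is needed for the proof above. We first show that (4.2) can fail when the iterates are free to leave $\mathcal B$, and then give conditions under which they remain there.

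### 5.1. A Counterexample

**Example 5.1.** Let $\phi$ be a smooth increasing function with $\phi(x)=x$ on $[-2,2]$, $\phi(3)=3$ and $\phi'(3)=K$. Consider the model $\boldsymbol Y=X\phi(\boldsymbol\beta^*)+\boldsymbol V$, where $\phi$ acts on each coordinate, $X\in\{0,1\}$ is observed, $\boldsymbol V\sim N(\mathbf 0,\mathbf I_d)$, and the latent variable is constant. Let $\boldsymbol\beta^*=\mathbf e_1$ be the first coordinate vector, and take $s^*=1$, $s=d$ and $p=1/2$.

Use two mini-batches, consisting of the observations $(X,\boldsymbol Y)=(0,\mathbf 0)$ and $(1,\mathbf e_1)$. Then
$$\nabla_1q_1=\mathbf 0,\qquad[\nabla_1q_2(\boldsymbol\beta;\cdot)]_j=\phi'(\beta_j)\big(\beta_j^*-\phi(\beta_j)\big).$$
Conditions 4.1–4.3 hold on $\mathcal B$ with $L=1$, $\mu=1/2$ and $\gamma=0$, and $\varepsilon=0$. Take $\eta=1/16$. As $d,T\to\infty$ we have $\tau\to125/128$ and $\rho\to1/3$. We may therefore fix $d$ and $T>160$, independently of $K$, with $\tau,\rho<1$. For $\boldsymbol\beta^{\rm init}=\mathbf e_1/2$ and $r=1$, the right side of (4.2) is at most $1/2$.

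With probability $2^{-161}/T$, we have $j_0=160$ and the algorithm draws $i=1$ for $160$ steps and then $i=2$. Each of the first $160$ steps adds $\mathbf e_1/64$, so $\boldsymbol\beta^{(160)}=3\mathbf e_1$. The last step gives $\widetilde{\boldsymbol\beta}^{(1)}=(3-K/8-1/64)\mathbf e_1$. The expected error is thus at least $2^{-161}(K/8-2)/T$, which exceeds $1/2$ for large $K$.

### 5.2. Implications for Generic and Specific Models

**Corollary 5.2.** Under the hypotheses of Theorem 4.4,
$$\mathbb P(\mathcal E_r^c)\le\frac{2T(1-\tau)}{R^2}\Big(\frac\rho{1-\rho}\|\boldsymbol\beta^{\rm init}-\boldsymbol\beta^*\|^2+r\delta^2\Big).$$

*Proof.* Let $F_t$ be the event that step $t$ of outer iteration $l$ is the first reset step. On $F_t$ we have $\|\boldsymbol\Delta_t\|>R$ and $\boldsymbol\Delta_{t+1}=\mathbf 0$, so $cR^2\mathbf 1_{F_t}$ may be added to the left side of (4.5). Sum over $t<T$, and use $\theta>0$ and the second inequality in (4.6). This gives
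$$cR^2\sum_{t<T}\mathbb P(F_t)\le T(1-\tau)\big[\rho\Psi_l+(1-\rho)\delta^2\big]\le\tfrac76T(1-\tau)\big(\rho^{l+1}\|\boldsymbol\beta^{\rm init}-\boldsymbol\beta^*\|^2+\delta^2\big).$$
The last step uses (4.1) for $l\ge1$, and $\Psi_0\le\frac76\|\boldsymbol\beta^{\rm init}-\boldsymbol\beta^*\|^2$ for $l=0$. Sum over $l<r$ and use $c\ge3/4$. □

So when $T(1-\tau)$ and $1/(1-\rho)$ are of constant order, leaving $\mathcal B$ is unlikely provided the initial error and $\sqrt r\,\delta$ are small compared with $R$. For the first model of Zhu et al. (2017), it can be ruled out entirely.

**Corollary 5.3.** Consider the Gaussian mixture $\boldsymbol Y=Z\boldsymbol\beta^*+\boldsymbol V$, where $Z$ is a uniform sign, $\boldsymbol V\sim N(\mathbf 0,\boldsymbol\Sigma)$ is independent of $Z$, and $\boldsymbol\Sigma$ is known. Suppose that the hypotheses of Theorem 4.4 hold, that $\mathcal H_s(\boldsymbol\beta^{\rm init})\in\mathcal B$, and that $\delta\le R$. Then all iterates lie in $\mathcal B$, and (4.2) holds.

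*Proof.* Here $\nabla_1q_i(\boldsymbol\beta;\widetilde{\boldsymbol\beta})-\nabla_1q_i(\widetilde{\boldsymbol\beta};\widetilde{\boldsymbol\beta})=-\boldsymbol\Sigma^{-1}(\boldsymbol\beta-\widetilde{\boldsymbol\beta})$ does not depend on $i$, so (4.5) holds without the expectation. If $\|\boldsymbol\Delta_0\|,\|\boldsymbol\Delta_t\|\le R$, then (4.6) and (4.7) give $M\le\theta R^2$, and (4.5) gives $\|\boldsymbol\Delta_{t+1}\|\le R$. The claim follows by induction. □

## 6. Conclusions and Future Work

The convergence theorem of Zhu et al. (2017) follows from one thresholding inequality and one telescoping sum, once the gradient at the true parameter is paired with the sparse new error. The argument gives the published constants and shows exactly where the iterates must remain in the neighborhood. The exit probability in Corollary 5.2 comes from a second moment only. It would be useful to know when it is exponentially small, for instance for mixtures of linear regressions.

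## References

Balakrishnan, S., Wainwright, M. J., and Yu, B. Statistical guarantees for the EM algorithm: From population to sample-based analysis. arXiv:1408.2156, 2014.

Chen, J., Zhu, J., Teh, Y. W., and Zhang, T. Stochastic expectation maximization with variance reduction. In *Advances in Neural Information Processing Systems*, 2018.

de Vazelhes, W., Yuan, X.-T., and Gu, B. Optimization over sparse support-preserving sets: Two-step projection with global optimality guarantees. In *International Conference on Machine Learning*, PMLR 267, 2025. arXiv:2506.08558.

Dempster, A. P., Laird, N. M., and Rubin, D. B. Maximum likelihood from incomplete data via the EM algorithm. *Journal of the Royal Statistical Society, Series B*, 39(1):1–38, 1977.

Johnson, R. and Zhang, T. Accelerating stochastic gradient descent using predictive variance reduction. In *Advances in Neural Information Processing Systems*, pp. 315–323, 2013.

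Karimi, B., Wai, H.-T., Moulines, E., and Lavielle, M. On the global convergence of (fast) incremental expectation maximization methods. In *Advances in Neural Information Processing Systems*, 2019.

Li, X., Arora, R., Liu, H., Haupt, J., and Zhao, T. Nonconvex sparse learning via stochastic optimization with progressive variance reduction. arXiv:1605.02711, 2016.

Liu, H. and Barber, R. F. Between hard and soft thresholding: optimal iterative thresholding algorithms. *Information and Inference*, 2020. arXiv:1804.08841.

Palaniappan, B. and Bach, F. Stochastic variance reduction methods for saddle-point problems. arXiv:1605.06398, 2016.

Shen, J. and Li, P. A tight bound of hard thresholding. arXiv:1605.01656, 2016.

Wang, Z., Gu, Q., Ning, Y., and Liu, H. High dimensional expectation-maximization algorithm: Statistical optimization and asymptotic normality. arXiv:1412.8729, 2014.

Yuan, X., de Vazelhes, W., Gu, B., and Xiong, H. New insight of variance reduce in zero-order hard-thresholding: Mitigating gradient error and expansivity contradictions. arXiv:2605.18035, 2026.

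Zhu, R., Wang, L., Zhai, C., and Gu, Q. High-dimensional variance-reduced stochastic gradient expectation-maximization algorithm. In *International Conference on Machine Learning*, PMLR 70, pp. 4180–4188, 2017.
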